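# Simultaneous Coverage, Diversity and Coherence Under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An aggregator page shows a few groups of documents. The page should cover many topics and be diverse, while each group should be coherent and respect category limits. We study the problem of choosing at most $k$ disjoint groups, each an independent set of size $p$ in a matroid and of diameter at most $r$ in a metric. Suppose some such choice has weighted coverage $F$ and max-sum diversity $V$. For every fixed $\varepsilon>0$, we find in randomized polynomial time a single choice with diameters at most $350r$, coverage at least $(\gamma-\varepsilon)F$ and diversity at least $(1/2-\varepsilon)V$, where $\gamma=1-e^{-(1-1/e)}\approx0.468$. For metrics of negative type, including the generalized Jaccard distance, the diversity factor is $1-\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the diameter must be relaxed, and $\gamma$ is optimal under every constant relaxation. The factor $1/2$ is optimal for general metrics under the randomized Exponential Time Hypothesis (ETH).

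Without the coherence requirement we obtain coverage $1-1/e-\varepsilon$ together with the same diversity factors, which answers a question of Abbassi, Mirrokni and Thakur. For given disjoint clusters, we approximate coverage, diversity and total intra-cluster distance at once, each within a factor that is optimal under the same assumptions.

## 1. INTRODUCTION

A news aggregator decides which stories to display and which few articles represent each story. Abbassi, Mirrokni and Thakur [1] modeled limits such as one article per source by a matroid, and showed that local search gives a $1/2$-approximation for the diversity of the representatives. Their work points to two further requirements.

- **Coverage.** They select clusters by weighted topic coverage, in a separate preprocessing step. They leave open whether coverage and diversity can be approximated simultaneously.
- **Coherence.** In their user study, 72% of respondents preferred *less* diversity inside each cluster, while most wanted more diversity between clusters. Their algorithm does not control distances inside a cluster.

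We treat all three goals in one problem, in which the algorithm also chooses the clusters. Coherence changes the structure of this problem. The unions of $k$ disjoint independent sets form a matroid, but the unions of $k$ disjoint independent sets of small diameter do not. Even finding one such set contains the clique problem.

### 1.1 Our Contributions

Put $\beta=1-1/e$ and $\gamma=1-e^{-\beta}$. Let $\alpha=1$ for metrics of negative type, and $\alpha=1/2$ otherwise. In each row below, one solution attains all the factors, up to any fixed $\varepsilon$, against any feasible solution.

| Setting | Coverage | Diversity | Coherence |
|---|---|---|---|
| At most $k$ groups, chosen by the algorithm (Theorem 3.1) | $\gamma$ | $\alpha$ | diameter $\times\,350$ |
| Any matroid, no coherence (Theorem 4.1) | $\beta$ | $\alpha$ | not required |
| Given disjoint clusters (Theorem 4.2) | $\gamma$ | $\alpha$ | total intra-cluster distance $\times\,1/\alpha$ |

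**Coherent groups.** The first row is our main result. To our knowledge, no constant-factor guarantee was known for this problem. Its core is a rounding procedure for fractional packings of groups, strengthened by local constraints. The procedure enlarges diameters by an absolute constant while losing only an $\varepsilon$ fraction of each document's marginal probability. It also controls the correlations between groups well enough to give the optimal coverage factor.

**Optimality.** Under the assumptions named in the abstract, no constant in the table can be improved, except possibly $350$, for which our lower bound is $2$. Thus coherence leaves the approximability of diversity unchanged, and lowers that of coverage from exactly $\beta$ to exactly $\gamma$.

**Organization.** Section 2 gives definitions and tools. Section 3 proves the main theorem, Section 4 treats given clusters, and Section 5 proves the lower bounds.

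### 1.2 More Related Work

**Diversity with relevance.** Borodin et al. [5] give a $1/2$-approximation for the sum of diversity and a monotone submodular function under a matroid constraint. Cevallos, Eisenbrand and Zenklusen [8, 9] give approximation schemes for diversity of negative type. For such distances and large rank, they approximate the sum within $1-1/e-\varepsilon$. Abboud et al. [2] reach this factor for general metrics under a cardinality constraint, in quasi-polynomial time. A guarantee on the sum does not bound its two terms separately, and none of these results addresses coherence. Zhang and Gionis [21] maximize distances inside clusters. The closest model to ours is the composite retrieval of Amer-Yahia et al. [3], who propose heuristics for finding diverse, cohesive bundles.

**Techniques.** We use continuous greedy and dependent rounding [6, 11]. Moving fractional mass along a tree comes from capacitated $k$-center [4, 12]. Adding local configuration constraints inside the ellipsoid method follows Li [18]. Ratios of the form $1-e^{-\beta}$ go back to greedy covering with an approximate oracle [16].

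## 2. PRELIMINARIES

### 2.1 Layouts

**Documents and Diversity.** The finite set $D$ of documents carries a metric $\ell$, in which distinct documents may be at distance zero. Write $Q(x,x')=\sum_{u,v}x_ux'_v\ell(u,v)$ and $Q(x)=Q(x,x)$. Then $\operatorname{diversity}(S)=Q(1_S)$.

**Groups.** A matroid $\mathcal M$ on $D$ is given by an independence oracle. A *group* is an independent set of size $p$. A *layout* is a family of at most $k$ disjoint groups. It is *$r$-coherent* if each group has diameter at most $r$. Its coverage and diversity are those of the union of its groups. For $A\subseteq D$, let $\mathcal B(A)$ be the convex hull of the indicator vectors of the groups inside $A$. This is a matroid base polytope or is empty.

**Parameters.** Let $L$ be an integer larger than a sufficiently large absolute constant times $1/\varepsilon$. Put $\eta=L^{-6}$ and $\theta=L^{-22}$. To *guess* an object is to try all its possible values. Outputs can be checked against the targets, so a constant success probability for the correct guess suffices.

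### 2.2 Topics and Distance Function

**Weighted Coverage.** Given nonnegative relevance weights, $\operatorname{coverage}(S)=\sum_t\max_{d\in S}w(d,t)$. Splitting each topic into level sets gives a polynomial-size family $\mathcal U$ of subsets of $D$, with weights $w_U\ge0$, such that
$$\operatorname{coverage}(S)=\sum_{U\in\mathcal U}w_U\,1[S\cap U\ne\emptyset].$$

**Negative Type.** The metric has *negative type* if $Q(x)\le0$ whenever $\sum_vx_v=0$. The generalized Jaccard distance of [1] embeds in $\ell_1$ [10], so it has this property.

**Hubs.** Put $m=1/\eta$ for negative type, and $m=1$ otherwise. A *hub* is a tuple $\xi\in D^m$. It defines the linear function $\kappa_\xi$ with coefficients
$$\kappa_\xi(v)=\frac2m\sum_i\ell(v,\xi_i)-\frac1{m^2}\sum_{i,j}\ell(\xi_i,\xi_j).$$

**LEMMA 2.1.** *Let $\mu$ be a probability vector on $D$. Every hub satisfies $\kappa_\xi(\mu)\ge Q(\mu)$; in particular, $\kappa_\xi(v)\ge0$. Some hub satisfies $\kappa_\xi(\mu)\le(1+1/m)Q(\mu)$.*

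PROOF. For $m=1$, the first statement is the triangle inequality. For negative type it is $Q(\mu-\nu)\le0$, where $\nu$ is the empirical distribution of $\xi$. If the entries of $\xi$ are independent samples from $\mu$, then $\mathbb E\kappa_\xi(\mu)=2Q(\mu)-(1-1/m)Q(\mu)$. □

For $m=1$ this is a fractional form of the Latin-square inequality in [1]. The sampling argument is that of [17].

### 2.3 Linear Constraints for Diversity

Let $O$ be the unknown set of documents with which we compete, and let $n=|O|$. Guess $\Delta>0$ with $(1-\eta)\Delta\le\operatorname{diversity}(O)\le\Delta$. Polynomially many guesses suffice, since the diversity lies between the diameter of $O$ and $n^2$ times that diameter. Guess $z\in O$ with $\sum_{v\in O}\ell(v,z)\le\Delta/n$, which exists by averaging. Define
$$\omega_v=\frac1n+\frac{n\,\ell(v,z)}\Delta,\qquad\|x\|=\sum_v\omega_v|x_v|.$$
Then $\|1_O\|\le2$. Also $\ell(u,v)\le\Delta\omega_u\omega_v$, so $|Q(x,x')|\le\Delta\|x\|\|x'\|$.

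Call $v$ *heavy* if $\omega_v>\theta$, and guess the at most $2/\theta$ heavy members of $O$. The vector $1_O$ satisfies the following polynomially many constraints:
$$\begin{gathered}x\in[0,1]^D,\qquad x(D)=n,\qquad\|x\|\le2,\\ x_v=1_O(v)\ \text{ for heavy }v,\qquad n\kappa_\xi(x)\ge(1-\eta)\Delta\ \text{ for all hubs }\xi.\end{gathered}\tag{1}$$
By Lemma 2.1, every solution of (1) has
$$Q(x)\ge(\alpha-2\eta)\Delta.\tag{2}$$
If $\operatorname{diversity}(O)=0$, take $\Delta=1$, omit the hub constraints, and ignore all lower bounds on diversity.

The next lemma, proved in the appendix, shows that small random steps preserve diversity.

**LEMMA 2.2.** *Let $Q$ be a symmetric bilinear form with $|Q(x,x')|\le\Delta\|x\|\|x'\|$ for a weighted $\ell_1$ norm. Let $\varphi$ be linear with $|\varphi(x)|\le\|x\|$. Let $X_0,\dots,X_T$ be a martingale of nonnegative vectors, with $\|X_0\|\le4$ and quadratic variation $\mathbb E\sum_i\|X_i-X_{i-1}\|^2\le\eta^3$. With probability at least $1-4\eta$, the norm and $\varphi$ each change by at most $\eta$, and $Q$ changes by at most $11\eta\Delta$.*

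To bound variations we use the following facts, where $X$ is a nonnegative random vector and $Y$ a random number:
$$\begin{aligned}\|X\|\le b\ &\Longrightarrow\ \mathbb E\|X-\mathbb EX\|^2\le4b\|\mathbb EX\|,\\ 0\le Y\le b\ &\Longrightarrow\ \operatorname{Var}Y\le b\,\mathbb EY.\end{aligned}\tag{3}$$

### 2.4 Blocks and Slots

**Pipage Rounding [6, 11].** Given $X$ in a matroid base polytope, randomized pipage rounding runs a martingale from $X$ to the indicator vector of a base $S$, in polynomial time. Each step $\delta_i$ changes at most two coordinates. For every submodular $f$, the expectation $\mathbb Ef(S)$ is at least the multilinear extension of $f$ at $X$. Since the increments of each coordinate are orthogonal, any weights $g_v\ge0$ satisfy
$$\mathbb E\sum_i\Big(\sum_vg_v|\delta_{i,v}|\Big)^2\le2\sum_vg_v^2X_v(1-X_v).\tag{4}$$

**Blocks.** Fix the coverage target $F$. A *block on $A$* is a triple $(y,x,a)$. It has a *mass* $y\ge0$, a vector $x\in y\mathcal B(A)$, and *claims* $a(v,U)\ge0$ for $v\in U\in\mathcal U$. Writing $a(U)=\sum_va(v,U)$ and $\operatorname{val}(a)=\sum_Uw_Ua(U)$, we require
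$$a(v,U)\le x_v,\qquad a(U)\le y,\qquad\sum_Uw_Ua(v,U)\le Fx_v,\qquad\operatorname{val}(a)\le Fy.$$
Blocks can be scaled, and a sum of blocks is a block on the union of their sets. A *slot* is a block of mass one.

A family of blocks is *admissible* if its sum satisfies (1), $a(U)\le1$ for all $U$, and $\operatorname{val}(a)=F$. If $\operatorname{coverage}(O)\ge F$, the groups of $O$ give an admissible family of slots. Indeed, for each $U$ that meets $O$, let one document of $O\cap U$ claim $F/\operatorname{coverage}(O)$. If $F=0$, let all claims be zero.

**LEMMA 2.3.** *Consider slots on $A_1,\dots,A_j$ whose sum has vector $X\le1$ and claims $a$. Pipage rounding turns $X$ into a disjoint union $S$ of groups $R_i\subseteq A_i$. Suppose further that the slots are random, and that for some $a_0(U)\in[0,1]$ with $\sum_Uw_Ua_0(U)=F$,*
$$\mathbb Ee^{-a(U)}\le e^{-(1-1/L)\beta a_0(U)}\ \text{ for all }U,\qquad\mathbb E\operatorname{val}(a)^2\le11L^3F^2.\tag{5}$$
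*Then $\operatorname{coverage}(S)\ge(\gamma-2/L)F$ with probability $\Omega(L^{-5})$.*

PROOF. Restrict $\mathcal M$ to $A_i$, truncate it to rank $p$, and let $\operatorname{rk}_i$ be the rank function. By the matroid union theorem [20], the union of these matroids has rank function
$$\operatorname{rk}(Y)=\min_{Y'\subseteq Y}\Big(|Y\setminus Y'|+\sum_i\operatorname{rk}_i(Y')\Big)\ge X(Y).$$
Since $X(D)=jp$, the vector $X$ lies in the base polytope of the union. Every base splits into the required groups, in polynomial time.

Assume $F>0$. Given the slots, define, with $0/0=0$,
$$f(S)=\sum_Uw_U\Big(1-\prod_{v\in S\cap U}\big(1-a(v,U)/X_v\big)\Big).$$
This function is submodular and is at most the coverage. Its multilinear extension at $X$ is at least $\sum_Uw_U(1-e^{-a(U)})$. So (5) and the concavity of $1-e^{-s}$ give $\mathbb Ef(S)\ge(\gamma-1/L)F$.

Next, $f(S)\le\sum_{v\in S}g_v$, where $g_v=\sum_Uw_Ua(v,U)/X_v\le F$. Given the slots, this sum has mean $\operatorname{val}(a)$, and by (4) its variance is at most $2F\operatorname{val}(a)$. Hence $\mathbb Ef(S)^2=O(L^3)F^2$. By Cauchy–Schwarz,
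$$\Pr[f(S)\ge(\gamma-2/L)F]\ge\frac{(F/L)^2}{\mathbb Ef(S)^2}=\Omega(L^{-5}).\qquad\square$$

## 3. COHERENT LAYOUTS UNDER MATROID CONSTRAINTS

The algorithm places a fractional group around each possible center. Where the resulting mass is spread thinly, it concentrates the mass at random. It then merges nearby fractional groups into slots, after which only a matroid constraint remains.

> **Algorithm for coherent layouts**
>
> **Input:** $D,\ell,\mathcal M,w,k,p,r$, and targets $F,V$.
> **Output:** A $350r$-coherent layout.
>
> 1. Guess the centers of the outlying groups (Section 3.1).
> 2. Find admissible blocks whose small cores have certificates (Section 3.2).
> 3. Round the blocks to slots, in two stages (Section 3.3).
> 4. Apply pipage rounding and delete any surplus groups (Section 3.4).

**THEOREM 3.1.** *Fix $\varepsilon>0$. Suppose some $r$-coherent layout has coverage at least $F$ and diversity at least $V$. A randomized polynomial-time algorithm finds, with probability at least $1/2$, a $350r$-coherent layout with coverage at least $(\gamma-\varepsilon)F$ and diversity at least $(\alpha-\varepsilon)V$.*

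The proof occupies the rest of this section.

### 3.1 Outlying Groups

Let $O$ be the union of the promised layout. After guessing its number of groups, we may assume that this number is $k\ge1$, so $n=kp$. Make the guesses of Section 2.3. Choose one document of each group as its *center*. Write $\operatorname{Ball}(c)$ for the closed ball of radius $r$ about $c$.

Put $\rho=\Delta/(np)$. If a center is farther than $s\ge2r$ from $z$, where $s>0$, then its whole group is farther than $s/2$ from $z$. Since $\sum_{v\in O}\ell(v,z)\le p\rho$, fewer than $2\rho/s$ centers are this far.

**Case A: $k\le2/\theta$ or $r\ge\theta^2\rho/100$.** At most $100/\theta^2$ centers are farther than $2r$ from $z$. Guess them, and take their balls as clusters. Every other group lies within $3r$ of $z$; take one copy of that larger ball for each. The set $O$ is a base of the corresponding union matroid. Theorem 4.1, whose proof is independent of this section, gives the result with diameters at most $6r$.

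**Case B: $k>2/\theta$ and $r<\theta^2\rho/100$.** Fewer than $8/\theta$ centers are farther than $\theta\rho/4$ from $z$. Hence, for some $d=\theta\rho/4+2rj$ with $0\le j\le8/\theta$, no center has its distance from $z$ in $(d,d+2r]$. Guess $d$ and the centers beyond it, and call these centers *far*. Every document within distance $d$ of $z$ is a possible *near* center.

Near balls are disjoint from far balls. Since $d+r\le\theta\rho/2$, every document in a near ball has $\omega_v\le\theta/p$. Therefore near balls contain no heavy documents, and a block of mass $y$ on them has norm at most $\theta y$. We assume Case B from now on.

### 3.2 The Relaxation

Let $P$ be the polytope of admissible families with one block $(y_c,x_c,a_c)$ on $\operatorname{Ball}(c)$ for each near or far center $c$, where $y_c=1$ for far centers. The promised layout gives a point of $P$.

**Cores.** Given a point of $P$, form a graph on the near centers of positive mass, joining two if their distance is at most $2r$. Nonadjacent centers have disjoint balls. Let $N[c]$ be the closed neighborhood of $c$.

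- A center $c$ is *dense* if $y(N[c])>1/8$.
- Link two dense centers if they are at most two hops apart. The resulting connected classes are the *cores*. A core $K$ is *small* if $y(K)\le L$.
- The *halo* of a core consists of the non-dense centers adjacent to it. Different cores have disjoint halos.
- The centers in no core and no halo are *outer*.

**Certificates.** Let $K$ be any set of near centers. A *certificate* for $K$ gives a weight $\pi_\sigma\ge0$ to each nonempty $\sigma\subseteq K$ with $|\sigma|\le L^2$. It also gives a block $(\pi_\sigma,x_{\sigma c},a_{\sigma c})$ on $\operatorname{Ball}(c)$ for each $c\in\sigma$. For each $c\in K$, these blocks must sum to the block of $c$. In addition,
$$\sum_{c\in\sigma}x_{\sigma c}\le\pi_\sigma,\qquad\sum_{c\in\sigma}a_{\sigma c}(U)\le\pi_\sigma,\qquad\sum_\sigma\pi_\sigma\le1+y(K)/L^2,$$
where the first inequality is coordinatewise.

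**LEMMA 3.2.** *In polynomial time we can find a point of $P$, together with a certificate for each of its small cores.*

PROOF. Let $P_K\subseteq P$ be the set of points that have a certificate for $K$. The promised layout lies in every $P_K$: split its centers in $K$ into sets of size at most $L^2$, and give each set weight one.

Each $P_K$ is a projection of a polytope with polynomially many variables and a polynomial-time separation oracle. Hence it can be separated in polynomial time, by inequalities whose encoding length is polynomial in the input size [15].

Run the ellipsoid algorithm for nonemptiness of $\bigcap_KP_K$. At each query point, test membership in $P$, and then in $P_K$ for each small core $K$ of that point. Return a violated inequality if a test fails, and stop otherwise. The intersection is nonempty, so the algorithm must stop in this way within its polynomial time bound. □

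### 3.3 Rounding to Slots

Far blocks are already slots, and we leave them unchanged. To change the mass of a center means to scale its whole block.

**Stage 1: concentrating the outer mass.** Let $\lambda(v)$ be the current total mass of the centers whose balls contain $v$. Process the outer centers one at a time. For center $c$, put
$$\hat y=y_c+\min_{v\in\operatorname{Ball}(c)}\big(1/4-\lambda(v)\big).$$
Set its mass to $\hat y$ with probability $y_c/\hat y$. Otherwise set its mass to zero and delete it from the graph. Let $y'$ denote the final masses. Two properties hold.

**(P1)** Throughout, $\lambda(v)\le1/4$ for every $v$ in the ball of a non-dense center. Initially this quantity is at most $1/8$, and each step respects the cap.

**(P2)** Every surviving center has $y'$-mass at least $1/8$ within two hops of it, in the surviving graph. This is clear for dense and halo centers, because the neighbors of a dense center never change. When an outer center $c$ is raised, some $v\in\operatorname{Ball}(c)$ reaches $\lambda(v)=1/4$. Centers that still have their original mass contribute at most $y(N[c])\le1/8$ to this value. The remainder comes from $c$ and its previously processed neighbors, whose masses do not change again.

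**LEMMA 3.3.** *Let $\Gamma$ be a component of the surviving graph. Change its masses to $y''$, with $y''(\Gamma)$ an integer and $\sum_{c\in\Gamma}(y'_c-y''_c)_+<1$. Then its blocks can be split and regrouped into slots on sets of diameter at most $348r$.*

PROOF. Begin with one vertex as a net. While some vertex is more than four hops from the net, add a vertex at exactly five hops, and link it to a nearest net point. The links form a tree. Assign every vertex to a nearest net point. Each resulting cell has radius at most four hops and contains the two-hop ball about its net point. By (P2), it has $y'$-mass at least $1/8$.

Split each cell into two identical halves. Traverse the tree depth first, listing one half on entering a node and the other on leaving it. The net points of any $j$ consecutive halves are within $5j$ hops of each other.

Lay the $y''$-masses on a line in this order, and cut at the integers. The halves strictly between the first and last halves met by a unit interval have $y''$-mass at most one. Their $y'$-mass is therefore below two, so there are at most $31$ of them. Thus the centers in one interval are within $5\cdot33+8=173$ hops of each other. The union of their balls has diameter at most $173\cdot2r+2r=348r$. □

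To *sample* a small core, choose at most one set $\sigma$ from its certificate, taking $\sigma$ with probability $\pi_\sigma/(1+1/L)$. Open the blocks of $\sigma$, divided by $\pi_\sigma$, as slots. Different cores are sampled independently. A center $c$ belongs to the chosen set with probability at most $y_c$.

**Stage 2: forming slots.** Treat the components $\Gamma$ of the surviving graph independently. Let $H$ be the set of non-dense centers of $\Gamma$, and put $Y=y'(\Gamma)$ and $h=y'(H)$. Each core lies in a single component together with its halo, and the two have total mass above $1/8$. So if $Y\le L$, then $\Gamma$ contains at most $8L$ cores, all of them small.

**(a) $Y>L$.** Multiply all masses by $\lfloor Y\rfloor/Y$, and apply Lemma 3.3.

**(b) $Y\le L$ and $h\le7/8$.** Sample the cores. A center $c\in H$ is *blocked* if a chosen set contains one of its neighbors. The probability $u_c$ that it is unblocked is at least $7/8$, and equals one if $c$ is outer. Open at most one center of $H$ as a slot, choosing each unblocked $c$ with probability $y'_c/u_c$. These probabilities sum to at most one.

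**(c) $Y\le L$ and $h>7/8$.** Choose a random $\hat h$ with mean $h$ from the two values
$$\max\{0,\ h-(Y-\lfloor Y\rfloor)\},\qquad h+\lceil Y\rceil-Y.$$
Multiply the masses in $H$ by $\hat h/h$. If the total mass is now an integer, apply Lemma 3.3. Otherwise $\hat h=0$, and we sample the cores.

Let $x'$ and $x''$ be the total vectors after the two stages. Define the claims $a'$ and $a''$ in the same way.

**Feasibility.** We check that $x''\le1$. Different components have disjoint balls, as do different cores. A sampled core loads each document by at most one, by its certificate. In (b), the additional slot uses a ball disjoint from those of the sampled centers.

When Lemma 3.3 is used, masses in $H$ grow by a factor at most $(h+1)/h\le15/7$ in (c), and shrink in (a). By (P1), documents in balls of $H$ therefore have load below one. All other documents receive load only from dense centers, whose masses have not increased.

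**Marginals.** Stage 1 is a martingale. Stage 2 preserves each block in expectation, up to a factor between $1-1/L$ and $1$. Thus
$$(1-1/L)x'\ \le\ \bar x:=\mathbb E[x''\mid\text{Stage 1}]\ \le\ x',\tag{6}$$
and the same holds for claims.

The next lemma is the main step. It shows that the positive correlations created by scaling and blocking do not reduce the coverage factor.

**LEMMA 3.4.** *For every $U$, we have $\mathbb Ee^{-a''(U)}\le e^{-\beta'a(U)}$, where $\beta'=(1-1/L)\beta$.*

PROOF. Put $t_c=a_c(U)/y_c\in[0,1]$. We use two elementary inequalities:
$$e^{-s}\le1-\beta s\quad(0\le s\le1),\qquad e^{-6s/7}\le1-\beta s\quad(0\le s\le1/4).\tag{7}$$
The first follows from convexity, and the second from $e^{-u}\le1-u+u^2/2$.

Condition on Stage 1. We show that the claims $a''_\Gamma$ produced by each component satisfy
$$\mathbb Ee^{-a''_\Gamma(U)}\le\exp\Big(-\beta'\sum_{c\in\Gamma\text{ not outer}}y_ct_c\Big)\prod_{c\in\Gamma\text{ outer}}(1-\beta y'_ct_c).\tag{8}$$
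This suffices. Components are independent, and far slots keep their claims. The product of $1-\beta y'_ct_c$ over all outer centers is a martingale during Stage 1, because each step changes one factor and preserves its mean. Its initial value is at most $\exp(-\beta\sum_{c\text{ outer}}y_ct_c)$.

For a sampled core $K$, let $Z_K$ be $\beta$ times the total claim on $U$ of the opened slots. By the certificate, $Z_K\in[0,\beta]$, and
$$q_K:=\mathbb EZ_K\ge\beta'\sum_{c\in K}y_ct_c.$$
By (7), the core contributes a factor at most $1-Z_K$ to $e^{-a''_\Gamma(U)}$. The mean of this factor is at most $e^{-q_K}$.

*Case (a).* The total claim is at least $(1-1/L)\sum_cy'_ct_c$. Outer centers have $y'_c\le1/4$ by (P1), so (7) gives (8).

*Case (c).* Condition on $\hat h$. Whether or not the cores are sampled, they contribute an expected factor at most $\exp(-\beta'\sum_{c\text{ dense}}y_ct_c)$. The claim of $H$ is $\hat h\bar t$, where $\bar t=\sum_{c\in H}y'_ct_c/h\le1$. The two values of $\hat h$ differ by at most one. Hoeffding's lemma and $h>7/8$ give
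$$\mathbb Ee^{-\hat h\bar t}\le e^{-h\bar t+\bar t^2/8}\le e^{-6h\bar t/7}.$$
Now (7) gives (8).

*Case (b).* By (7), the left side of (8) is at most
$$\mathbb E\Big[\prod_K(1-Z_K)\Big(1-\sum_{c\in H}\beta y'_ct_c\,\frac{1[c\text{ unblocked}]}{u_c}\Big)\Big].$$
A center $c$ in the halo of $K$ can be blocked only by $K$. For such a center,
$$\mathbb E\big[(1-Z_K)\,1[c\text{ unblocked}]\big]/u_c\ge1-8q_K/7>0.$$
Put $s_K=\beta\sum_{c\in\operatorname{halo}(K)}y_ct_c$, which is at most $7\beta/8$. Since the cores are independent, the expectation is at most
$$\prod_K(1-q_K)\Big(1-\sum_{c\text{ outer}}\beta y'_ct_c-\sum_Ks_K\frac{1-8q_K/7}{1-q_K}\Big).$$
Every subtracted term lies in $[0,1]$. The inequality $1-\sum e_i\le\prod(1-e_i)$ therefore bounds this by
$$\prod_{c\text{ outer}}(1-\beta y'_ct_c)\prod_K\Big(1-q_K-s_K+\tfrac87q_Ks_K\Big).$$
Finally, let $u=q_K+s_K\le15\beta/8<9/7$. Then $\frac87q_Ks_K\le\frac27u^2\le u^2/2-u^3/6$. So the factor for $K$ is at most $1-u+u^2/2-u^3/6\le e^{-u}$. This proves (8). □

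### 3.4 Approximation Factor

Apply Lemma 2.3 to the slots, and let $S$ be the resulting union of groups.

**Coverage.** Each step of Stage 1 produces a block of mass at most $1/4$, and hence of value at most $F$. By (3), $\mathbb E\operatorname{val}(a')^2\le2F^2$.

In Stage 2, case (a) is deterministic. Every other component produces at most $8L\cdot L^2+1\le9L^3$ slots, each of value at most $F$. By (3) and (6),
$$\mathbb E\operatorname{val}(a'')^2\le\mathbb E\big[\operatorname{val}(a')^2+9L^3F\operatorname{val}(a')\big]\le11L^3F^2.$$
Together with Lemma 3.4, this verifies (5). Hence $\operatorname{coverage}(S)\ge(\gamma-2/L)F$ with probability $\Omega(L^{-5})$.

**Diversity and size.** We apply Lemma 2.2 three times, with $\varphi(x)=x(D)/n$. Each application is conditioned on the success of the earlier ones, so the starting norm is at most $3$.

- Stage 1 takes $x$ to $x'$. By (3), its quadratic variation is at most $8\theta$.
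- Revealing the components one at a time takes $\bar x$ to $x''$. By (3), the quadratic variation is at most $108L^3\theta$.
- Pipage rounding takes $x''$ to $1_S$. Heavy coordinates are still integral, so by (4) the quadratic variation is at most $6\theta$.

All three bounds are at most $\eta^3$. By (6), replacing $x'$ by $\bar x$ does not increase the norm or $\varphi$, and $Q(\bar x)\ge(1-1/L)^2Q(x')$. With (2), we conclude that with probability at least $1-12\eta$,
$$\operatorname{diversity}(S)\ge(\alpha-O(1/L))\Delta,\qquad|S|\le(1+3\eta)n.$$
Since $\eta=L^{-6}$, these bounds and the coverage bound hold together with probability $\Omega(L^{-5})$.

**Deleting surplus groups.** Suppose there are $j>k$ groups. Since $j-k\le3\eta k$, we can form $L$ disjoint batches of $j-k$ groups each. The coverage losses from deleting one batch sum, over the batches, to at most $\operatorname{coverage}(S)$. The diversity losses sum to at most $2\operatorname{diversity}(S)$. So some batch can be deleted while losing at most a $3/L$ fraction of each objective.

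**Running time.** There are $|D|^{\operatorname{poly}(L)}$ guesses, each handled in polynomial time, and $O(L^5)$ repetitions suffice. Since $\Delta\ge V$, this proves Theorem 3.1. □

## 4. GIVEN CLUSTERS

Suppose clusters $C_1,\dots,C_k$ are given, possibly overlapping, and we must choose disjoint groups $R_i\subseteq C_i$. If this is possible, the feasible unions are the bases of a union matroid. The next theorem therefore answers the question on simultaneous approximation in [1], for every monotone submodular objective.

**THEOREM 4.1.** *Fix $\varepsilon>0$. Let $f\ge0$ be monotone and submodular, given by a value oracle. Suppose some base $O$ of a matroid has $f(O)\ge F$ and $\operatorname{diversity}(O)\ge V$. In randomized polynomial time we can find a base $S$ with $f(S)\ge(\beta-\varepsilon)F$ and $\operatorname{diversity}(S)\ge(\alpha-\varepsilon)V$.*

PROOF. Replace $f$ by $\min\{f,F\}$, which is still monotone and submodular. Intersect the base polytope with (1), and run continuous greedy [6] over the result. Its analysis needs only that $1_O$ is an available direction at each step, and its output is an average of the chosen directions. With high probability we obtain a point of this polytope whose multilinear value is at least $(\beta-\eta)F$.

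Apply pipage rounding. Since $f\le F$, we have $f(S)\ge(\beta-2/L)F$ with probability at least $1/L$. By (2), (4) and Lemma 2.2, $\operatorname{diversity}(S)\ge(\alpha-13\eta)\Delta$ with probability at least $1-4\eta$. Both events therefore hold with probability at least $1/L-4\eta$. □

### 4.1 Adding a Budget on Intra-Cluster Distance

The experiments in [1] report coverage, diversity, and the intra-cluster diversity $\sum_i\operatorname{diversity}(R_i)$. For disjoint clusters we control all three.

**THEOREM 4.2.** *Fix $\varepsilon>0$, and let the clusters be disjoint. Suppose some groups $O_i\subseteq C_i$ have coverage at least $F$, diversity at least $V$, and intra-cluster diversity at most $I$. In randomized polynomial time we can find groups $R_i\subseteq C_i$ with coverage at least $(\gamma-\varepsilon)F$, diversity at least $(\alpha-\varepsilon)V$, and intra-cluster diversity at most $(1/\alpha+\varepsilon)I$.*

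PROOF. We may assume $I>0$, replacing zero by a number far below the least positive distance. Give each document–hub pair the cost
$$\varphi(v,\xi)=\frac{p\,\kappa_\xi(v)}{(1+1/m)I}\ge0.$$
By Lemma 2.1, the groups $O_i$ have hubs $\xi_i$ for which the total cost is at most one. Conversely, any groups and hubs of total cost $b$ have intra-cluster diversity at most $b(1+1/m)I$.

We work with vectors indexed by pairs, using weights $\omega_v+\varphi(v,\xi)$ in the norm. The promised solution then has norm at most $3$. Guess its pairs of weight above $\theta$. Also guess the clusters in which its norm exceeds $\theta$, together with their hubs. Each list has at most $3/\theta$ entries.

Find an admissible family with one block $(y_{i\xi},x_{i\xi},a_{i\xi})$ on $C_i$ for each $i$ and $\xi$, subject to these linear constraints:

- $\sum_\xi y_{i\xi}=1$ for each $i$, and the total cost is at most one;
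- coordinates of weight above $\theta$ agree with the promised solution;
- $y_{i\xi_i}=1$ in each guessed cluster, and $\|x_{i\xi}\|\le\theta y_{i\xi}$ in all the others.

The promised solution is feasible. Independently for each $i$, choose $\xi$ with probability $y_{i\xi}$, and scale its block to a slot. Let $a''$ be the resulting claims. By (7) and independence, $\mathbb Ee^{-a''(U)}\le e^{-\beta a(U)}$. By (3), $\mathbb E\operatorname{val}(a'')^2\le2F^2$. So Lemma 2.3 gives the coverage bound with probability $\Omega(L^{-5})$.

The choice of hubs and the pipage rounding each have quadratic variation $O(\theta)$, by (3) and (4). Two applications of Lemma 2.2 show that, with probability at least $1-8\eta$, the cost is at most $1+2\eta$ and the diversity is at least $(\alpha-24\eta)\Delta$. All three bounds thus hold together with probability $\Omega(L^{-5})$. □

## 5. HARDNESS

We use the following form of Feige's theorem [13], due to Feige, Lovász and Tetali [14]; see also [7].

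**PROPOSITION 5.1.** *Fix $c,\lambda>0$. Given an integer $t$ and subsets $S_1,\dots,S_q$ of a set $\Omega$, each of size $|\Omega|/t$, it is NP-hard to distinguish the following cases:*

- *some $t$ of the sets partition $\Omega$;*
- *for every $i\le ct$, any $i$ sets cover at most a $1-(1-1/t)^i+\lambda$ fraction of $\Omega$.*

Instances with bounded $t$ can be decided by enumeration, so we may assume that $t$ exceeds any given constant. For any fixed $\delta>0$, we can therefore choose the parameters so that, in the second case, any $i\ge0$ sets cover at most a $1-e^{-i/t}+\delta$ fraction.

**THEOREM 5.2.** *Fix $C\ge1$ and $\varepsilon>0$. It is NP-hard to distinguish instances having an $r$-coherent layout of coverage at least $1$ from instances in which every $Cr$-coherent layout has coverage at most $\gamma+\varepsilon$. This holds for a uniform matroid and the generalized Jaccard distance defined by the same weights $w$.*

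PROOF. Take $\delta=\varepsilon/3$ and $k=p=t$. The documents are the pairs $(i,j)\in[q]^2$, and we call $i$ the *row*. Document $(i,j)$ has weight $1/|\Omega|^2$ on every topic in $S_i\times S_j$. It also has weight $\delta/t$ on one topic private to its row.

The generalized Jaccard distance is
$$\ell(u,v)=1-\frac{\sum_\tau\min\{w(u,\tau),w(v,\tau)\}}{\sum_\tau\max\{w(u,\tau),w(v,\tau)\}}.$$
Within a row it is at most $r:=2/(\delta t)$. Between rows it is at least $1-1/(2\delta t)$. For large $t$, every group of diameter at most $Cr$ therefore lies in one row.

If the sets indexed by $J$ partition $\Omega$, the groups $\{i\}\times J$, for $i\in J$, have coverage at least $1$.

In the second case, consider any $Cr$-coherent layout. Private topics contribute at most $\delta$. For $u\in\Omega$, let $n_u$ be the number of groups whose row set contains $u$. These groups have $n_ut$ documents, so they cover at most a $1-e^{-n_u}+\delta$ fraction of $\{u\}\times\Omega$.

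Now keep each group independently with probability $\beta$. The row sets of the kept groups cover $u$ with probability exactly $1-e^{-n_u}$. The number $N$ of kept groups has mean at most $\beta t$. By Jensen's inequality,
$$\frac1{|\Omega|}\sum_u(1-e^{-n_u})\le\mathbb E[1-e^{-N/t}]+\delta\le\gamma+\delta.$$
The total coverage is thus at most $\gamma+3\delta$. □

**Given clusters.** The same proof shows that $\gamma$ is optimal in Theorem 4.2. Take $t$ disjoint copies of the documents as the clusters, and put $I=0$. Use distance zero within a row and one between rows, which has negative type. The factor $\beta$ in Theorem 4.1 is optimal by [13].

**The remaining constants.** Given a graph, use distance $1$ on edges and $2$ on non-edges, and take $k=1$. A group of diameter below $2$ is a $p$-clique. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constant $350$ cannot be reduced below $2$.

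Manurangsi [19] shows under ETH that graphs with a $p$-clique cannot be distinguished in polynomial time from graphs whose $p$-vertex subgraphs all have density at most any fixed $\delta>0$. Against randomized algorithms, the assumption is randomized ETH. With the same metric, this rules out a factor $2-\varepsilon$ for intra-cluster diversity. Exchanging the two distances, as in [5], rules out a factor $1/2+\varepsilon$ for diversity in general metrics.

## 6. CONCLUSION

Coverage, diversity and coherence can be approximated by a single layout. Once diameters may grow by a constant factor, the thresholds are $1-e^{-(1-1/e)}$ for coverage and $1/2$ for diversity in general metrics, under the stated complexity assumptions.

Several questions remain. The best diameter factor lies between $2$ and $350$. Theorem 3.1 may return fewer than $k$ groups, and its proof applies to weighted coverage rather than to all monotone submodular functions. Finally, the exponents in our running times are large, and practical algorithms with the same guarantees would need further ideas.

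## APPENDIX

## A. STABILITY OF THE DIVERSITY FUNCTION

PROOF OF LEMMA 2.2. Write $\delta_i=X_i-X_{i-1}$. The norm is linear on nonnegative vectors, so $\|X_i\|$ is a martingale whose final variance is at most $\eta^3$. By Kolmogorov's inequality, it stays within $\eta$ of its initial value, except with probability $\eta$. Chebyshev's inequality gives the same bound for $\varphi(X_T)$.

Next,
$$Q(X_T)-Q(X_0)=\sum_i2Q(X_{i-1},\delta_i)+\sum_iQ(\delta_i).$$
On the event that the norm stays within $\eta$ of its initial value, the first sum equals
$$\sum_i2Q(X_{i-1},\delta_i)\,1[\|X_{i-1}\|\le5].$$
This is a sum of martingale differences, with second moment at most $100\Delta^2\eta^3$. Its absolute value therefore exceeds $10\eta\Delta$ with probability at most $\eta$.

The second sum is at most $\Delta\sum_i\|\delta_i\|^2$ in absolute value. By Markov's inequality, this exceeds $\eta\Delta$ with probability at most $\eta^2$. A union bound completes the proof. □
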